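# ∞-Transportability: Transportability of a Causal Effect from Sampled Environments

Claude

*Autonomous unpublished manuscript*

## Abstract

We introduce *∞-transportability*, which asks whether a causal effect in a target environment can be recovered as the number of sources grows, when the mechanisms that vary are sampled from unknown distributions. Existing complete criteria require each confounded component of the effect to come from a single environment. We show that this requirement can be dropped when sources share mechanisms with one another, and we give the necessary and sufficient condition that replaces it. No rank, linearity or smoothness assumption is made. The result is a dichotomy: either any accuracy is reached with a number of sources that does not depend on the model, or infinitely many sources leave a constant error. We give a sound and complete algorithm and prove that the decision problem is PSPACE-complete. For a design in which no source shares more than one varying mechanism with the target, we give a transport formula whose rate is optimal in the worst case.

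## 1 Introduction

Pearl and Bareinboim (2011) used selection diagrams to state when an experimental finding holds in a new environment. Lee and Honavar (2013) and Bareinboim and Pearl (2013) characterized the effects that can be assembled from $m$ sources. Later work allowed limited experiments (Bareinboim and Pearl 2014; Lee, Correa, and Bareinboim 2020; see Kivva et al. 2022 on positivity). All these criteria split the effect into confounded components. Each component must be supplied by one environment that agrees with the target on *all* of its mechanisms. Hence a thousand sources with the same discrepancies are worth no more than one.

Yet the reason to collect many sources is that none of them matches the target. Suppose that the effect of a teaching method depends on the curriculum and on the examination board. Trials may cover many curricula and many boards without covering the target's combination. Lee and Honavar's formulation suggests a way to describe this situation. It places all sources in one diagram and gives each selection variable many values, one of which, $*$, belongs to the target. We let these values recur across sources, treat the mechanisms behind them as independent draws, and ask what becomes transportable as $m\to\infty$.

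We make three contributions. (i) We characterize transportability in this limit by an *exchange* condition on the sets of mechanisms that sources share with the target. In particular, hidden confounding need not obstruct transport even if no source shares two varying mechanisms with the target. (ii) We show that whenever transport is possible in the limit, it is possible uniformly over all models. (iii) We give a complete algorithm, determine the complexity of the problem, and derive an explicit formula with error $O(N^{-1/2})$ from $N$ values per selection variable in the basic design.

The closest work outside transportability concerns panel data. Synthetic controls and their extensions (Abadie, Diamond, and Hainmueller 2010; Agarwal, Shah, and Shen 2020) impute missing entries under factor models, which Shi et al. (2022) and Ribot, Squires, and Uhler (2024) relate to causal assumptions. Li et al. (2017) and Athey and Imbens (2025) replace low rank by smoothness and match similar rows. Our positive result for two selection variables is a version of that matching argument. What is new is the complete criterion for any diagram and any number of selection variables, which goes beyond repeated two-way matching, together with its uniformity and complexity. Independently sampled mechanisms also appear in Guo et al. (2023), who study causal discovery.

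Lee and Honavar argue for non-transportability by finding a class of terms closed under rewriting and then invoking the completeness of *do*-calculus. That completeness fails for general inputs (Kivva, Novik, and Kiyavash 2026). We keep the idea of a closed class and convert the class itself into a counterexample.

## 2 Preliminaries

A *causal diagram* $G$ is an acyclic directed mixed graph on observed variables $\mathbf V$, and $G[\mathbf C]$ denotes an induced subgraph. In a *model* for $G$, each node and each bidirected edge carries a hidden variable. These are independent and take values in arbitrary standard Borel spaces. Each observed variable has a finite domain and is computed by a *mechanism* from its parents and its adjacent hidden variables. All models are positive: $P(\mathbf v)>0$. The *experiment* $\mathbf Z\subseteq\mathbf V$ supplies $P_{\mathbf z}(\mathbf v\setminus\mathbf z)$ for every $\mathbf z$.

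A set $\mathbf C$ is *c-connected* if the bidirected edges of $G[\mathbf C]$ connect it. Maximal c-connected sets are *c-components*. The *c-factor* $Q[\mathbf C](\mathbf v)$ is the probability that every mechanism in $\mathbf C$ returns its value in $\mathbf v$ when given its parents' values in $\mathbf v$.

Fix an effect $P_{\mathbf x}(\mathbf y)$. Let $\mathbf R$ be the set of ancestors of $\mathbf Y$ in $G[\mathbf V\setminus\mathbf X]$, including $\mathbf Y$. Let $\mathcal C$ be the set of c-components of $G[\mathbf R]$. Tian and Pearl (2003) showed that

$$P_{\mathbf x}(\mathbf y)=\sum_{\mathbf r\setminus\mathbf y}\ \prod_{\mathbf C\in\mathcal C}Q[\mathbf C].\tag{1}$$

A *hedge set* for $\mathbf C\in\mathcal C$ is a c-connected set $\mathbf F\supsetneq\mathbf C$ whose nodes all have directed paths to $\mathbf C$ in $G[\mathbf F]$ (cf. Shpitser and Pearl 2006). Every hedge set meets $\mathbf X$, since otherwise it would lie in $\mathbf R$ and contradict the maximality of $\mathbf C$. An experiment $\mathbf Z$ *exposes* $\mathbf C$ if it is disjoint from $\mathbf C$ and meets every hedge set for $\mathbf C$.

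Starting from $\mathbf F=\mathbf V\setminus\mathbf Z\supseteq\mathbf C$, alternately restrict $\mathbf F$ to the ancestors of $\mathbf C$ in $G[\mathbf F]$ and to the c-component of $G[\mathbf F]$ containing $\mathbf C$. Each new $Q[\mathbf F]$ is a fixed rational function of the previous one (Tian and Pearl 2003). The process retains every hedge set disjoint from $\mathbf Z$, and it ends at $\mathbf C$ or at a hedge set. Thus exposure can be tested in polynomial time, and an experiment that exposes $\mathbf C$ determines $Q[\mathbf C]$.

## 3 ∞-Transportability

A *selection diagram* adds to $G$ root nodes $S_k$, indexed by $k\in\mathbf S$. A selection variable may have several children, whose mechanisms then vary together. As in Lee and Honavar (2013), no node has two selection parents.

**Definition 1 (Population).** A *population* assigns to each $k$ a distribution $\mu_k$ on a standard Borel space of *states*, and to each state vector $\xi=(\xi_k)_k$ a model for $G$. The mechanisms of the children of $S_k$ take $\xi_k$ as an extra argument and are jointly measurable. Nothing else depends on $\xi$.

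For each $k$, draw states $\xi_{k,*},\xi_{k,1},\xi_{k,2},\dots$ from $\mu_k$, all independently. We call $*,1,2,\dots$ the *levels* of $S_k$. The environment $e\in(\mathbb N\cup\{*\})^{\mathbf S}$ has states $(\xi_{k,e_k})_k$. The target has all levels equal to $*$. The analyst knows the levels, but neither the states nor the population.

**Definition 2 (Design).** A *design* is a finite list of *families*. Family $j$ has a discrepancy set $\mathbf S^j\subseteq\mathbf S$ and a collection of experiments, either listed or declared to be all experiments. It is of one of two types.

- A *crossed* family consists of all $e$ with $e_k\in\mathbb N$ for $k\in\mathbf S^j$ and $e_k=*$ otherwise.
- An *isolated* family consists of one, several or countably many environments. Each uses the target's states outside $\mathbf S^j$ and its own independent draws on $\mathbf S^j$.

The target's observational study is always included, as a family with $\mathbf S^j=\emptyset$ and the single experiment $\emptyset$. The information $I$ consists of the results of each family's experiments in each of its environments. Its finite part $I_N$ uses only numbered levels up to $N$ and at most the first $N$ members of each isolated family.

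The design of $m$-transportability has $m$ isolated source families, each with one member and all experiments.

**Definition 3 (∞-Transportability).** The effect is *∞-transportable* if, for all finite domains and all $\mathbf x,\mathbf y$, some measurable function of $I$ equals $P^*_{\mathbf x}(\mathbf y)$ almost surely in every population. It is *uniformly ∞-transportable* if, for all domains, $\mathbf x,\mathbf y$ and $\varepsilon>0$, there are $N$ and a measurable function of $I_N$ whose expected absolute error is at most $\varepsilon$ in every population.

For $\mathbf C\in\mathcal C$, let $K_{\mathbf C}$ index the selection variables with a child in $\mathbf C$. Let $\mathcal A_{\mathbf C}$ consist of the sets $K_{\mathbf C}\setminus\mathbf S^j$ for those families $j$ that

1. have an experiment exposing $\mathbf C$, and
2. are crossed or satisfy $\mathbf S^j\cap K_{\mathbf C}=\emptyset$.

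**Definition 4 (Exchange).** Let $\mathcal A$ be a collection of subsets of $K$. An *exchange* replaces $A\cup E$ by $B\cup E$, where $A,B\in\mathcal A$ and $E\subseteq K\setminus(A\cup B)$. We say that $\mathcal A$ *solves* $K$ if zero or more exchanges lead from $K$ to a member of $\mathcal A$.

**Theorem 1 (∞-Transportability Theorem).** *The following are equivalent.*

*(a) The effect is ∞-transportable.*

*(b) The effect is uniformly ∞-transportable.*

*(c) For every $\mathbf C\in\mathcal C$, the collection $\mathcal A_{\mathbf C}$ solves $K_{\mathbf C}$.*

The proof is in Section 4.

**The Power of ∞-Transportability** Take a treatment $X$, a biomarker $W$ and a disease $Y$, with $X\to W\to Y$ and all three bidirected edges. This is a variant of Lee and Honavar's example with one more confounder. Let $S_1\to W$ represent the drug supplier and $S_2\to Y$ the hospital. The only component is $\{W,Y\}$. Trials on $X$ expose it, and observation does not.

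Suppose that one crossed family tries the target's supplier at other hospitals, and another tries other suppliers at the target's hospital. Then $\mathcal A=\{\{1\},\{2\}\}$, and the effect is not ∞-transportable. Now add trials of the other suppliers at the other hospitals. They share neither mechanism with the target, so the classical criteria ignore them. But they add $\emptyset$ to $\mathcal A$, and exchanging $\{1\}$ for $\emptyset$ takes $\{1,2\}$ to $\{2\}$. The effect becomes uniformly ∞-transportable.

This two-way argument infers $A\cup B$ from $A$, $B$ and $A\cap B$. Repeating it is not enough in general. Writing sets as strings, take $\mathcal A=\{134,13,23,24,124\}$. No two incomparable members have their intersection in $\mathcal A$, yet $1234\to123\to124$ is a solution.

**Corollary 1.** *(a) If all families are isolated, the criterion is that $K_{\mathbf C}\in\mathcal A_{\mathbf C}$ for every $\mathbf C$, however large the families are.*

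*(b) Suppose that there are crossed families with all experiments and with discrepancy sets $\mathbf S$ and $\mathbf S\setminus\{k\}$ for every $k$. Then every effect in every diagram is uniformly ∞-transportable.*

*(c) A nonempty $\mathcal A$ that is closed under subsets solves $K$ if and only if it covers $K$.*

*Proof.* In (a), $\mathcal A_{\mathbf C}\subseteq\{K_{\mathbf C}\}$. For (b) and sufficiency in (c), exchange singletons for $\emptyset$ one at a time. An element outside $\bigcup\mathcal A$ can never be removed, which gives necessity in (c). □

Part (a) recovers the classical criterion. Thus the gain comes from sharing among sources, and replication alone does not produce it.

## 4 Characterizing ∞-Transportability

Fix $\mathbf C\in\mathcal C$, and write $K=K_{\mathbf C}$, $\mathcal A=\mathcal A_{\mathbf C}$ and $r=|K|$.

### 4.1 Analysis of C-Factors

Assume $r\ge1$ and fix $\mathbf v$. For $e\in(\mathbb N\cup\{*\})^K$, let $q[e]$ be the value of $Q[\mathbf C](\mathbf v)$ at levels $e$. Write $q[*]$ for the target's value. We may represent each state by a uniform variable on $[0,1]$, and all hidden variables by a single uniform variable $u$. Then

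$$q[e]=\int_0^1\prod_{k\in K}\varphi_k(u,\xi_{k,e_k})\,du,\qquad 0\le\varphi_k\le1.\tag{2}$$

Here $\varphi_k$ indicates that the children of $S_k$ in $\mathbf C$ return their values in $\mathbf v$. Nodes with no selection parent are absorbed into any one factor.

Call $q[e]$ *visible* if $\{k:e_k=*\}\in\mathcal A$. By Section 2, each visible entry is a fixed function of the result of one experiment in $I$.

**Exchanges and Transport Formulas** For $t\in\mathbb N^K$ and $E\subseteq K$, let $t^E$ be $t$ with its coordinates in $E$ replaced by $*$. Define

$$\Delta(t)=\max_{A,B\in\mathcal A}\ \sup\bigl\{\,|q[s^A]-q[s^B]| : s\in\mathbb N^K,\ s=t\text{ on }A\cup B\,\bigr\}.$$

This uses only visible entries. It measures the evidence against the levels $t$ being copies of the target's levels.

**Lemma 1.** *Suppose that $L$ exchanges lead from $K$ to $A_0\in\mathcal A$. Every array of the form (2) satisfies, almost surely,*

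$$q[*]=\inf_{t\in\mathbb N^K}\bigl(q[t^{A_0}]+L\,\Delta(t)\bigr).\tag{3}$$

*Proof.* Call $i\in\mathbb N$ a *$\delta$-twin* for $k$ if $\|\varphi_k(\cdot,\xi_{k,i})-\varphi_k(\cdot,\xi_{k,*})\|_{L^1}\le\delta$. These functions are i.i.d. elements of the separable space $L^1[0,1]$. Almost surely the starred one lies in the support of their law, and the numbered ones are dense in that support. So $\delta$-twins exist for all $k$ and all $\delta>0$. By (2), replacing $*$ by a $\delta$-twin in one coordinate changes an entry by at most $\delta$, whatever the other coordinates are.

Fix $t$ and an exchange $A\cup E\to B\cup E$. Let $s$ equal $t$ outside $E$ and consist of $\delta$-twins on $E$. Then

$$|q[t^{A\cup E}]-q[t^{B\cup E}]|\le|q[s^A]-q[s^B]|+2r\delta\le\Delta(t)+2r\delta.$$

Letting $\delta\to0$ and summing over the exchanges gives $q[*]\le q[t^{A_0}]+L\Delta(t)$ for every $t$. Conversely, if $t$ consists of $\delta$-twins, then $\Delta(t)\le r\delta$ and $q[t^{A_0}]\le q[*]+r\delta$. □

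**Uniformity** For any fixed $N$, some populations are unlikely to have a twin among the first $N$ levels. Uniformity therefore needs a separate argument.

Let $\mathcal L$ be the set of laws of arrays of the form (2), where the measurable functions $\varphi_k$ may also depend on a common independent uniform variable $\alpha$. Conditioning on $\alpha$ shows that Lemma 1 holds for every law in $\mathcal L$.

We use the theorem of Aldous (1981) and Hoover (1979). It concerns an infinite array with entries in a Polish space, whose law is invariant under separate permutations of rows $l$ and columns $\lambda$. Such an array has the law of $g(\alpha,u_l,\xi_\lambda,\zeta_{l\lambda})$, for a measurable $g$ and i.i.d. uniform arguments. Our use of it follows the treatment of graph limits by Diaconis and Janson (2008).

**Lemma 2.** *$\mathcal L$ is convex and weakly compact.*

*Proof.* Mixtures can be encoded in $\alpha$, which gives convexity. The arrays lie in a compact metrizable cube, so it remains to show that $\mathcal L$ is closed.

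Let arrays $q^n$, given by functions $\varphi^n_k$, converge in law to $\pi$. Take i.i.d. uniform $u_1,u_2,\dots$. For columns $\lambda\in K\times(\mathbb N\cup\{*\})$ define

$$\Phi^n(l,\lambda)=\bigl(\varphi^n_k(\alpha,u_l,\xi_\lambda)\bigr)_{k\in K}\in[0,1]^K.$$

This array has the required invariance. For any array $\Phi$ of this shape, put

$$T_L(\Phi)[e]=\frac1L\sum_{l\le L}\prod_{k\in K}\Phi_k\bigl(l,(k,e_k)\bigr).$$

Then $\mathbb E|T_L(\Phi^n)[e]-q^n[e]|^2\le1/L$. Along a subsequence, $(\Phi^n,q^n)$ converges in law to some $(\Phi,q)$ with $q\sim\pi$. Both the invariance and the inequality pass to the limit. Hence $T_L(\Phi)$ converges in law to $\pi$ as $L\to\infty$.

Represent $\Phi$ by a function $g=(g_k)_k$ as above, and set $\varphi_k=\int g_k\,d\zeta$. The $r$ columns $(k,e_k)$ are distinct, so their variables $\zeta$ are independent. By the law of large numbers, each $T_L(\Phi)[e]$ converges to $\int\prod_k\varphi_k(\alpha,u,\xi_{k,e_k})\,du$. Thus $\pi\in\mathcal L$. □

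**Lemma 3.** *If $\mathcal A$ solves $K$, then for every $\varepsilon>0$ there is a continuous $[0,1]$-valued function $\psi$ of finitely many visible entries such that $\mathbb E_\pi|\psi-q[*]|\le\varepsilon$ for all $\pi\in\mathcal L$.*

*Proof.* Let $\Psi$ be the convex set of all continuous $[0,1]$-valued functions of finitely many visible entries. Under each $\pi\in\mathcal L$, Lemma 1 makes $q[*]$ a Borel function of the visible entries. It can therefore be approximated in $L^1(\pi)$ by members of $\Psi$.

The risk $\mathbb E_\pi|\psi-q[*]|$ is affine and weakly continuous in $\pi$. It is convex and sup-norm continuous in $\psi$. For such a function on two convex sets, one of them compact, the infimum and supremum commute (Sion 1958). By Lemma 2,

$$\inf_{\psi\in\Psi}\sup_{\pi\in\mathcal L}\mathbb E_\pi|\psi-q[*]|=\sup_{\pi\in\mathcal L}\inf_{\psi\in\Psi}\mathbb E_\pi|\psi-q[*]|=0.\qquad\square$$

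### 4.2 Analysis of Hedges

We now allow $r=0$. The next lemma places an arbitrary function of the states in the effect, although each mechanism reads at most one state. Its first step uses the parity construction of Shpitser and Pearl (2006). Its second adapts the input-guessing device of local hidden variable models (see Massar and Pironio 2003).

**Lemma 4.** *Give each $k\in K$ a finite state space $\Xi_k$. There are finite domains and functions $p_{\mathbf z},b_{\mathbf z}$ such that, for every $h:\prod_k\Xi_k\to[-1,1]$, some models as in Definition 1 satisfy*

$$P_{\mathbf z}=p_{\mathbf z}+h(\xi)\,b_{\mathbf z}\quad\text{for all }\mathbf Z,\mathbf z,\xi.$$

*Moreover, $b_{\mathbf z}=0$ unless $\mathbf Z$ exposes $\mathbf C$, and the $\mathbf Y$-marginal of $b_{\mathbf x}$ is nonzero.*

*Proof.* Variables will be tuples. All random choices below are independent.

*Step 1: detecting interventions.* For each hedge set $\mathbf F$, choose a bidirected spanning tree of $G[\mathbf F]$ and put a fair bit on each edge. Let $\partial_v$ be the sum modulo 2 of the bits at node $v$. The sum of the $\partial_v$ over $\mathbf F$ is zero. Over any nonempty proper subset it is a fair bit, since some tree edge leaves the subset.

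Each $v\in\mathbf F\setminus\mathbf C$ chooses a child on a shortest directed path to $\mathbf C$ in $G[\mathbf F]$. For $v\in\mathbf F$ set

$$\omega^{\mathbf F}_v=\partial_v+\sum_{p\text{ chose }v}\omega^{\mathbf F}_p\pmod 2.$$

This bit is part of the observed value of $v$ if $v\notin\mathbf C$, and is unrecorded if $v\in\mathbf C$. The equations are triangular, so the recorded bits of unintervened nodes are always independent and fair.

Call $\sum_{v\in\mathbf C}\omega^{\mathbf F}_v$ modulo 2 the *alarm* of $\mathbf F$. If no node of $\mathbf F$ is intervened on, the alarm is 0. Under $do(\mathbf x)$, it is a constant plus the sum of $\partial_v$ over the nodes whose chosen path to $\mathbf C$ avoids $\mathbf X$. These nodes include $\mathbf C$ and exclude the nonempty set $\mathbf F\cap\mathbf X$. So under $do(\mathbf x)$ the alarms are independent fair bits.

*Step 2: encoding $h$.* For each $k\in K$, let one child of $S_k$ in $\mathbf C$ read $\xi_k$. The *input* $a_v$ of $v\in\mathbf C$ consists of its bits $\omega^{\mathbf F}_v$ and any state it reads. Let $\mathsf A$ be the product of the input ranges. For $a\in\mathsf A$, let $g(a)=h(\xi)$ if all alarms computed from $a$ equal 1, and let $g(a)=0$ otherwise.

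Choose a rooted bidirected spanning tree of $G[\mathbf C]$. Each edge carries a fair sign and a uniform *guess* from $\mathsf A$. A node $v$ is *satisfied* if its edges all carry the same guess and that guess has $v$-coordinate $a_v$. If $|\mathbf C|=1$, the node is satisfied and uses its own input as the guess.

An unsatisfied node draws a fair private sign. A satisfied node uses the private sign $+1$, except the root, which draws a sign with mean $g(\text{guess})/2$. Let $\beta_v$ be the private sign times the edge signs at $v$.

Condition on the bits of Step 1, which fix $a$. The product of the $\beta_v$ over a nonempty proper subset of $\mathbf C$ has mean zero, because some edge sign occurs once. In the full product the edge signs cancel. Given the guesses, that product has mean zero unless all nodes are satisfied, which happens exactly when every guess equals $a$. Hence $(\beta_v)_{v\in\mathbf C}$ has law

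$$2^{-|\mathbf C|}\Bigl(1+\eta\,g(a)\prod_{v\in\mathbf C}\beta_v\Bigr),\qquad\eta=\tfrac12|\mathsf A|^{1-|\mathbf C|}.\tag{4}$$

*Step 3: reaching $\mathbf Y$.* For $v\notin\mathbf C$, let $\beta_v$ be a private sign with mean $1/2$. Each node of $\mathbf R\setminus\mathbf Y$ selects a child on a shortest directed path to $\mathbf Y$ in $G[\mathbf R]$. Every node records, as the last part of its value,

$$\tau_v=\beta_v\prod_{p\text{ selected }v}\tau_p.$$

Given $\mathbf z$, the values of the unintervened nodes are a fixed bijective function of their recorded bits and their signs $\beta_v$. By (4), their law is positive and affine in $h(\xi)$.

If $\mathbf Z$ meets $\mathbf C$, the remaining signs in $\mathbf C$ are uniform given Step 1. If $\mathbf Z$ misses a hedge set, then $g(a)=0$. In both cases $b_{\mathbf z}=0$. Finally, under $do(\mathbf x)$ we have $\prod_{v\in\mathbf Y}\tau_v=\prod_{v\in\mathbf R}\beta_v$. Its mean is $\eta\,2^{-f-|\mathbf R\setminus\mathbf C|}h(\xi)$, where $f$ is the number of hedge sets. So the $\mathbf Y$-marginal of $b_{\mathbf x}$ is nonzero. □

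**Closed Classes and Counterexamples** We apply Lemma 4 to a signed indicator of a class closed under exchange.

**Lemma 5.** *Suppose that $\mathcal A$ does not solve $K$. There are two populations, values $\mathbf x,\mathbf y$, and $\gamma>0$ such that every measurable function of $I$ has expected error at least $\gamma$ for $P^*_{\mathbf x}(\mathbf y)$ in one of them.*

*Proof.* Let $\mathcal E$ be the class of sets reachable from $K$. Let $\mathcal E'$ consist of the sets $E$ such that $A\cup E\in\mathcal E$ for some $A\in\mathcal A$ disjoint from $E$. Closure under exchange gives

$$A\cup E\in\mathcal E\iff E\in\mathcal E'\qquad(A\in\mathcal A,\ A\cap E=\emptyset).\tag{5}$$

Also $K\in\mathcal E$, while $\emptyset\notin\mathcal E'$ by hypothesis.

For $k\in K$, let states $(\theta_k,\sigma_k)$ be uniform on $\{0,1\}\times\{\pm1\}$. Define $h=\prod_k\sigma_k$ if $\{k:\theta_k=1\}\in\mathcal E$, and $h=-\prod_k\sigma_k$ otherwise. Define $h'$ in the same way from $\mathcal E'$. Lemma 4 gives two populations. We obtain the states of the second from those of the first as follows.

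- Numbered levels keep their states.
- Each target state $(\theta,\sigma)$ becomes $(1-\theta,\sigma)$.
- An isolated environment with draws of its own in $K$ keeps them, except that the sign of the first is flipped if needed to make $h'$ agree with $h$ there.

Whether a sign is flipped depends only on the $\theta$'s. The new states are therefore independent and uniform, so this is a valid coupling.

With probability $2^{-r}$, all target states of the first population have $\theta=1$. We claim that the two populations then yield the same $I$. Experiments that do not expose $\mathbf C$ agree by Lemma 4. Isolated environments with their own draws in $K$ agree by construction. Any remaining experiment belongs to a family with $A=K\setminus\mathbf S^j\in\mathcal A$. In its environment, the two sets $\{k:\theta_k=1\}$ are $A\cup E$ and $E$, for some $E$ disjoint from $A$. So $h=h'$ there by (5).

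At the target, however, $h=-h'=\pm1$. Choose $\mathbf y$ at which the marginal $b$ of $b_{\mathbf x}$ is nonzero. On this event the two effects differ by $2|b|$, so we may take $\gamma=2^{-r}|b|$. □

*Proof of Theorem 1.* If (c) fails, Lemma 5 refutes both (a) and (b). Assume (c). A component with $r=0$ has the same c-factor in all environments, and some experiment exposes it. For the other components, substituting (3) into (1) gives (a). Substituting the estimators of Lemma 3 gives (b), because (1) is a finite sum of products of numbers in $[0,1]$. □

## 5 Algorithm for ∞-Transportability

Theorem 1 yields the following algorithm.

> **Function ∞sID**
> 1. Compute $\mathbf R$ and $\mathcal C$.
> 2. For each $\mathbf C\in\mathcal C$, compute $\mathcal A_{\mathbf C}$ and search the sets reachable from $K_{\mathbf C}$.
> 3. If some search finds no member of $\mathcal A_{\mathbf C}$, return FAIL.
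> 4. Otherwise return (1), with each c-factor given by (3), or read directly if $K_{\mathbf C}\in\mathcal A_{\mathbf C}$.

It is sound by Lemma 1 and complete by Lemma 5. Its running time is $2^{\max|K_{\mathbf C}|}$ times a polynomial. For collections closed under subsets, Corollary 1(c) replaces the search. The general problem is hard, whereas $m$-transportability is decidable in polynomial time.

**Theorem 2 (Complexity).** *Deciding ∞-transportability is PSPACE-complete.*

*Proof.* Exchanges can be guessed one at a time in polynomial space, and NPSPACE equals PSPACE.

For hardness we use constraint logic. An instance is a graph of maximum degree three with edge weights 1 and 2. An orientation is *legal* if every vertex has incoming weight at least 2. It is PSPACE-complete to decide whether two legal orientations $O_0,O_1$ are connected by single edge reversals through legal orientations (Hearn and Demaine 2005).

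Let $O$ contain both directions of every edge, so that orientations are subsets of $O$. A *rule* is a pair $\{U,U'\}$ of subsets of $O$. It turns $T$ into $(T\setminus U)\cup U'$ when $U\subseteq T$ and $U'\cap(T\setminus U)=\emptyset$, and it may be used in either direction.

For each edge, consider the at most five edges that touch its endpoints. Include as a *local rule* every pair of orientations of these edges that differ only on the given edge and both satisfy its endpoints. On legal orientations, local rules perform exactly the legal reversals. None applies to $O$. Add the rule $\{O,O_0\}$, which among $O$ and the orientations only swaps $O$ with $O_0$.

Let $H$ be the set of rules. We may assume $|H|\ge2$, since otherwise the instance is trivial. Set

$$K=O\sqcup H,\qquad\mathcal A=\{U\cup\{\rho\}:U\in\rho\in H\}\cup\{O_1\cup H\}.$$

If $O_0$ is connected to $O_1$, exchanges lead from $K$ through $O_0\cup H$ to $O_1\cup H\in\mathcal A$.

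Suppose that they are not connected. Let $\mathcal O_0$ consist of $O$ and the orientations reachable from $O_0$. Let $\mathcal O_1$ consist of those reachable from $O_1$. These classes are disjoint and closed under the rules. We claim that every set reachable from $K$ has one of two forms:

1. $T\cup H$, with $T\in\mathcal O_0$;
2. $(O\setminus T)\cup U\cup\{\rho\}$, with $T\in\mathcal O_1$, $U\in\rho$ and $U\subseteq T$.

Removing $U\cup\{\rho\}$ from a set of form 1 leaves $H\setminus\{\rho\}$ in place. The exchange then either does nothing or applies $\rho$ to $T$, so form 1 is preserved. Removing $O_1\cup H$ requires $T=O$ and leaves $O\setminus O_1$.

From a set of form 2, only the two members of $\mathcal A$ built from $\rho$ can be removed. What remains is $O\setminus T'$, where $T'$ is $T$ or the result of applying $\rho$ to $T$. Finally, inserting a member of $\mathcal A$ into $O\setminus T'$ with $T'\in\mathcal O_1$ gives a set of form 2 or gives $K$. This proves the claim.

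Every removal above leaves a nonempty set, so no reachable set belongs to $\mathcal A$. Thus $\mathcal A$ solves $K$ exactly when $O_0$ and $O_1$ are connected.

Identify $K$ with $\{1,\dots,r\}$. Take the chain $X\to V_1\to\dots\to V_r$, with a bidirected edge beside each arrow and with $S_k\to V_k$. For each $A\in\mathcal A$, include a crossed family with discrepancy set $K\setminus A$ and the experiment $\{X\}$. The effect $P_x(v_r)$ has the single component $\mathbf C=\{V_1,\dots,V_r\}$, which observation does not expose. Hence $\mathcal A_{\mathbf C}=\mathcal A$, and Theorem 1 completes the reduction. □

**Transport from Finitely Many Sources** Lemma 3 gives no explicit $N$. For the design of Corollary 1(b), a product of synthetic control weights does. The underlying fact is that arrays of the form (2) have bounded max-norm, which is known to permit completion from randomly placed entries (Srebro and Shraibman 2005; Ghadermarzy, Plan, and Yılmaz 2019). Here every entry with two or more stars may be missing. We use log-determinant potentials, as in online matrix learning (Christiano 2014).

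**Theorem 3 (Rate).** *Suppose that $K=\{1,\dots,r\}$ with $r\ge2$, and that $\mathcal A$ contains $\emptyset$ and all singletons. There are weights $w_k(i)$, computed from $I_{2N}$ by convex programs, such that in every population*

$$\hat q=\sum_{i\in\{1,\dots,N\}^r}q[i]\prod_{k=1}^r w_k(i_k)\quad\text{satisfies}\quad\bigl(\mathbb E|\hat q-q[*]|^2\bigr)^{1/2}\le\frac{6r^{3/2}}{\sqrt N}.$$

*Hence, in Corollary 1(b), every effect has expected error $O(N^{-1/2})$, with a constant depending only on the diagram and the domains. The exponent cannot be improved in general.*

*Proof. Construction.* Fix $k$ and put $n=N+1$. Index rows by the levels $*,1,\dots,N$ of $S_k$. For $l\le N$, let $c_l\in\mathbb R^n$ list the entries of $q$ whose $k$th coordinate runs over the rows and whose other coordinates all equal $N+l$. These entries are visible.

For positive definite matrices, define

$$d(\Sigma,\Sigma')=\operatorname{tr}(\Sigma'^{-1}\Sigma)-\ln\det(\Sigma'^{-1}\Sigma)-n.$$

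Let $\Sigma_1=r\,\mathrm{Id}$. Let $\Sigma_{l+1}$ be the unique minimizer of $d(\cdot,\Sigma_l)$ over the compact convex set

$$\{\Sigma:\ \Sigma\succeq r\,\mathrm{Id}+c_lc_l^\top,\ \ \Sigma_{ii}\le r+1\text{ for all }i\}.$$

Let $\Gamma$ be the Gram matrix in $L^2[0,1]$ of the row functions $\varphi_k(\cdot,\xi_{k,i})$. By (2) and Cauchy–Schwarz, $\Gamma\succeq c_lc_l^\top$. So all these sets contain $\Sigma^\circ=r\,\mathrm{Id}+\Gamma$.

Let $D_l$ be the diagonal part of $\Sigma_l^{-1}$, and put $\Omega_l=\mathrm{Id}-D_l^{-1}\Sigma_l^{-1}$. Let $\Omega$ be the average of $\Omega_1,\dots,\Omega_N$. Its diagonal is zero. Set $w_k(i)=\Omega_{*i}$. The construction commutes with permutations of the rows.

*Stability.* The diagonal entries of $D_l$ lie in $[1/(r+1),1/r]$, and $0\preceq\Sigma_l^{-1}\preceq\mathrm{Id}/r$. Hence $\|\Omega_l\|\le\|D_l^{-1}\|\,\|D_l-\Sigma_l^{-1}\|\le1+1/r$.

Condition on all states except the row states of $S_k$. Since the rows are exchangeable, every bounded function $f$ that is fixed by this conditioning satisfies

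$$\mathbb E\Bigl(\sum_{i=1}^Nw_k(i)f(\xi_{k,i})\Bigr)^2=\frac1n\,\mathbb E\bigl\|\Omega\,(f(\xi_{k,i}))_i\bigr\|^2\le\Bigl(1+\frac1r\Bigr)^2\mathbb Ef(\xi_{k,*})^2.\tag{6}$$

*Approximation.* The function $d$ is the Bregman divergence of $-\ln\det$. The projection inequality (Bregman 1967) gives

$$d(\Sigma^\circ,\Sigma_l)\ge d(\Sigma^\circ,\Sigma_{l+1})+d(\Sigma_{l+1},\Sigma_l).$$

Summing, $\sum_ld(\Sigma_{l+1},\Sigma_l)\le d(\Sigma^\circ,\Sigma_1)\le\operatorname{tr}\Gamma/r\le n/r$.

The largest eigenvalue of $\Sigma_l^{-1}\Sigma_{l+1}$ is at least $c_l^\top\Sigma_l^{-1}c_l$. Since $x-1-\ln x\ge\max(0,x/2-\ln2)$, we obtain

$$\sum_{l\le N}c_l^\top\Sigma_l^{-1}c_l\le\frac{2n}r+2N\ln2\le4N.$$

Moreover,

$$\|(\mathrm{Id}-\Omega_l)c_l\|^2\le\frac{(r+1)^2}r\,c_l^\top\Sigma_l^{-1}c_l\le\frac{9r}4\,c_l^\top\Sigma_l^{-1}c_l.$$

Let $c$ be the column whose other coordinates all equal $*$. The matrix $\Omega_l$ uses only $c_1,\dots,c_{l-1}$, so $(\Omega_l,c)$ and $(\Omega_l,c_l)$ have the same law. By convexity, $\mathbb E\|(\mathrm{Id}-\Omega)c\|^2\le9r$. Exchangeability of the rows then gives

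$$\mathbb E\Bigl(q[*]-\sum_{i=1}^Nw_k(i)\,c(i)\Bigr)^2\le\frac{9r}N.\tag{7}$$

*Combining coordinates.* Let $\hat q_k$ apply the weights in coordinates $1,\dots,k$ and leave the others at $*$. Thus $\hat q_0=q[*]$ and $\hat q_r=\hat q$. The weights of one coordinate do not depend on the row states of another. We may therefore apply (6) to $\hat q_{k-1}-\hat q_k$ in coordinates $1,\dots,k-1$ in turn, and then apply (7). This yields

$$\|\hat q_{k-1}-\hat q_k\|_{L^2}\le(1+1/r)^{k-1}\cdot3\sqrt{r/N}.$$

Since $\sum_{k\le r}(1+1/r)^{k-1}<2r$, the stated bound follows. Clipping the estimates to $[0,1]$ and substituting in (1) gives the bound for effects.

*Lower bound.* Take the biomarker example with all three families. Apply Lemma 4 with $\Xi_1=\Xi_2=\{\pm1\}$ and with $h$ the product of the two signs. This fixes the domains.

Let $n=2N+1$, and let $M$ be an $n\times n$ sign matrix. Put additional fair signs $u_1,\dots,u_n$ on the edge $W\leftrightarrow Y$. Now let the states be uniform $i,j\in\{1,\dots,n\}$. In place of their former states, let $W$ read $u_i$ and let $Y$ read the sign of $\sum_aM_{aj}u_a$. Averaging over $u$ gives

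$$P_{\mathbf z}=p_{\mathbf z}+\kappa M_{ij}\,b_{\mathbf z},\qquad\kappa=\frac1n\,\mathbb E\Bigl|\sum_au_a\Bigr|\ge\frac1{\sqrt{3n}}.$$

The last step uses Hölder's inequality and $\mathbb E(\sum_au_a)^4\le3n^2$.

Choose $M$ uniformly at random. With probability at least $1/4$, neither target state occurs among the first $N$ levels of its variable. Given such states, the target's entry of $M$ is a fair sign independent of $I_N$, because observation does not expose $\{W,Y\}$. Every estimator therefore has expected error at least $|b|\kappa/4$ for some $M$, where $b$ is a fixed nonzero value of the $Y$-marginal of $b_x$. □

## 6 Conclusion

We determined which causal effects can be transported from unboundedly many sampled environments in crossed and isolated families. Independent replicates leave the classical criterion unchanged. When levels recur across sources, a confounded component can be recovered although no source supplies it, and exchanges describe exactly when. Recovery is then uniform over all hidden confounders. When it fails, the class of sets reachable by exchange yields a counterexample.

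The results rest on the sampling model, in which the target's mechanisms come from the same distributions as those of the sources. They concern unconditional effects and exactly known experimental distributions. The formula of Theorem 3 also uses $N^r$ environments for a component with $r$ selection variables. Sparser designs, conditional effects, and the best rate for a general solvable design remain open.

## References

Abadie, A.; Diamond, A.; and Hainmueller, J. 2010. Synthetic control methods for comparative case studies. *JASA* 105(490):493–505.

Agarwal, A.; Shah, D.; and Shen, D. 2020. Synthetic interventions. arXiv:2006.07691.

Aldous, D. 1981. Representations for partially exchangeable arrays of random variables. *J. Multivariate Analysis* 11(4):581–598.

Athey, S., and Imbens, G. 2025. Identification of average treatment effects in nonparametric panel models. arXiv:2503.19873.

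Bareinboim, E., and Pearl, J. 2013. Meta-transportability of causal effects: A formal approach. In *AISTATS*.

Bareinboim, E., and Pearl, J. 2014. Transportability from multiple environments with limited experiments: Completeness results. In *NIPS*.

Bregman, L. 1967. The relaxation method of finding the common point of convex sets and its application to the solution of problems in convex programming. *USSR Comput. Math. Math. Phys.* 7(3):200–217.

Christiano, P. 2014. Online local learning via semidefinite programming. In *STOC*.

Diaconis, P., and Janson, S. 2008. Graph limits and exchangeable random graphs. *Rendiconti di Matematica* 28:33–61.

Ghadermarzy, N.; Plan, Y.; and Yılmaz, Ö. 2019. Near-optimal sample complexity for convex tensor completion. *Information and Inference* 8(3):577–619.

Guo, S.; Tóth, V.; Schölkopf, B.; and Huszár, F. 2023. Causal de Finetti: On the identification of invariant causal structure in exchangeable data. In *NeurIPS*.

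Hearn, R., and Demaine, E. 2005. PSPACE-completeness of sliding-block puzzles and other problems through the nondeterministic constraint logic model of computation. *Theoretical Computer Science* 343:72–96.

Hoover, D. 1979. Relations on probability spaces and arrays of random variables. Preprint, Institute for Advanced Study.

Kivva, Y.; Mokhtarian, E.; Etesami, J.; and Kiyavash, N. 2022. Revisiting the general identifiability problem. In *UAI*.

Kivva, Y.; Novik, A.; and Kiyavash, N. 2026. On the incompleteness of do-calculus for universal identifiability. arXiv:2611.08916.

Lee, S., and Honavar, V. 2013. m-Transportability: Transportability of a causal effect from multiple environments. In *AAAI*.

Lee, S.; Correa, J.; and Bareinboim, E. 2020. General transportability: Synthesizing observations and experiments from heterogeneous domains. In *AAAI*.

Li, Y.; Shah, D.; Song, D.; and Yu, C. L. 2017. Nearest neighbors for matrix estimation interpreted as blind regression for latent variable model. arXiv:1705.04867.

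Massar, S., and Pironio, S. 2003. Violation of local realism versus detection efficiency. *Physical Review A* 68:062109.

Pearl, J., and Bareinboim, E. 2011. Transportability of causal and statistical relations: A formal approach. In *AAAI*.

Ribot, A.; Squires, C.; and Uhler, C. 2024. Causal imputation for counterfactual SCMs: Bridging graphs and latent factor models. arXiv:2402.14777.

Shi, C.; Sridhar, D.; Misra, V.; and Blei, D. 2022. On the assumptions of synthetic control methods. In *AISTATS*.

Shpitser, I., and Pearl, J. 2006. Identification of joint interventional distributions in recursive semi-Markovian causal models. In *AAAI*.

Sion, M. 1958. On general minimax theorems. *Pacific J. Mathematics* 8(1):171–176.

Srebro, N., and Shraibman, A. 2005. Rank, trace-norm and max-norm. In *COLT*.

Tian, J., and Pearl, J. 2003. On the identification of causal effects. Technical Report R-290-L, UCLA.
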